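\documentclass[a4paper,11pt,abstract=on]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algpseudocode,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\tT}{\mathrm T}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Emulating the Adjoint by Forward Evaluations with Subquadratic Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If $A\in\R^{d\times d}$ is accessible only by forward evaluations, applying its adjoint seems to require either of order $d$ evaluations each time or storage of order $d^2$. We show that both costs can be avoided at once. For every $\gamma\in[0,1]$, one sweep over the columns yields $\tO(d^{\sqrt{4-\gamma^2}})$ numbers from which $A^{\tT}y$ is recovered exactly with $\tO(d^\gamma)$ further forward evaluations. This holds for every $A$ and every $y$. Hence any method that uses $\cO(d^{\nu})$ products with $A$ and $A^{\tT}$, $\nu<1$, can be run without the adjoint, with $(1+o(1))d$ evaluations and polynomially less storage than the matrix. For the generalized operator norm $\max_v\norm{Av}/\norm{Bv}$ we prove that this count is optimal, including the leading constant. For operators with at least $d^2$ rows we compute this norm exactly with linear storage and $\tO(d^{\sqrt3})$ evaluations. We also give an emulator with subquadratic arithmetic cost, and show that adaptive and nonlinear emulators are essentially no stronger than linear ones.
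\end{abstract}

\section{Introduction}

Operator norms and extremal Rayleigh quotients determine step sizes, stability constants and error bounds in much of scientific computing. The Krylov methods that compute them alternate between an operator $A$ and its adjoint $A^{\tT}$, as do the standard methods for least squares and low-rank approximation. However, simulation codes, finite-difference Jacobians and tomographic projectors often supply only the map $x\mapsto Ax$; see \cite{HHT} for a survey.

A model problem for this setting is the generalized operator norm $\norm{A/B}=\max_{v\neq0}\norm{Av}/\norm{Bv}$ of two operators on $\R^d$. Following \cite{BLSW,BMSS}, Bresch \cite{Bresch} computes it by exact line searches along random directions and proves almost sure convergence.

\paragraph{The Cost of a Missing Adjoint.}
Bresch and Melnyk \cite{BM} proved linear convergence for such random-plane methods under a spectral gap. Their sharp local rate contains a factor of order $d$ that is absent for the power method, and they ask whether another adjoint-free algorithm can avoid it. The known lower bounds for linear systems \cite{DEM} and low-rank approximation \cite{HHT} force of order $d$ evaluations in total, but not in every iteration.

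There are two obvious ways to obtain the adjoint. One can recompute all columns for each product, using $(A^{\tT}y)_k=\scp{y}{Ae_k}$, at the price of $d$ evaluations. Or one can compute the columns once and store the matrix, which is what matrix-free methods are meant to avoid. Mixing the two gains little, since storing $s$ columns only reduces the price to $d-s$. This suggests that, with storage $o(d^2)$, each product with the adjoint of an unstructured operator costs nearly $d$ evaluations.

\paragraph{Emulating the Adjoint.}
We show that this is false. The simplest instance of the idea is $A^{\tT}=(A^{\tT}-A)+A$: after storing half as many numbers as $A$ has entries, one forward evaluation gives the adjoint. More generally, we call
\begin{equation}\label{eq:split}
 A^{\tT}=\sum_{s=1}^{S}\scp{L_s}{A}\,W_s+\sum_{i=1}^{t}P_iAQ_i
 \qquad\text{for all }A\in\R^{m\times d}
\end{equation}
an \emph{$(S,t)$-splitting} of size $m\times d$. Here $L_s\in\R^{m\times d}$ and $W_s,P_i,Q_i\in\R^{d\times m}$ do not depend on $A$, and $\scp{\cdot}{\cdot}$ is the Frobenius inner product. Once the $S$ numbers $\scp{L_s}{A}$ are stored, $A^{\tT}y$ costs the $t$ forward evaluations $A(Q_iy)$. Up to logarithmic factors in $S$ and $t$, we construct splittings whenever
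\[
 \log^2S+\log^2t\ \geq\ 2\log^2m+2\log^2d .
\]
For $m=d$, storage $\cO(d^{1.94})$ thus suffices for $\cO(\sqrt d)$ evaluations per product. Every storage exponent above $\sqrt3$ saves a power of $d$.

\paragraph{Relevance.}
The transposition principle \cite{BLS} turns a linear program for $A$ into one for $A^{\tT}$, but it needs the source code. Our emulator uses $A$ as a black box and assumes no sparsity, low rank or other structure.

The closest earlier work concerns a different question, Hurwitz's problem of writing $\norm{x}^2\norm{y}^2$ as a sum of few squares of complex bilinear forms. Hrube\v{s} \cite{Hrubes} obtained $\cO(d^{1.62})$ squares. The bound $\tO(d^{\sqrt2})$ of \cite[Thm.~35]{RingCSP} comes from a decomposition that corresponds to the balanced case $m=d$, $S=t$ of \eqref{eq:split}. The idea of counting ranks by integer partitions is taken from there. The generating function we use is the four-point function of the free boson, and its two expansions are an instance of locality in vertex algebras \cite{FLM}. We claim no novelty for these mechanisms and derive the unbalanced, rectangular form that we need directly. The balanced case is useless for emulation because it has $t>d$. Our contribution is the use of the range $t<d$ to replace the adjoint, together with the algorithms and converse results below. In spirit, these are related to the non-rigidity of the Walsh--Hadamard matrix \cite{AW} and to coded caching \cite{MN}.

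\paragraph{Contributions, Roadmap, and Scope.}
After the preliminaries in §~\ref{sec:prelim}, we make four contributions. First, we construct the emulator in §~\ref{sec:construction}, see Thm.~\ref{thm:main}. Second, in §~\ref{sec:norm} we turn the factor $d$ from \cite{BM} into an additive term, without storing the matrices, and show that this term is necessary. Third, in §~\ref{sec:tall} we compute $\norm{A/B}$ exactly for tall operators within the linear storage budget of \cite{Bresch}. Fourth, §~\ref{sec:complexity} makes the arithmetic subquadratic and shows that every smooth emulator gives rise to a splitting. All results are asymptotic. The hidden logarithmic factors are large, and we do not claim that the algorithms are practical.

\section{Preliminaries}\label{sec:prelim}

This section fixes the problem and the cost model and provides the two tools for the construction.

\subsection{Optimization Problem and Access Model}

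Let $A\in\R^{m\times d}$ and $B\in\R^{\ell\times d}$ with $m,d\geq2$ and $\ker B=\{0\}$. We write
\[
 f(v)\coloneqq\frac{\norm{Av}^2}{\norm{Bv}^2},\qquad
 \lambda_1\coloneqq\max_{v\neq0}f(v)=\norm{A/B}^2,
\]
and $\kappa$ denotes a known upper bound on $\norm{B}/\sigma_{\min}(B)$. An \emph{evaluation} of $A$ returns $Ax$ for a chosen $x\in\R^d$. A \emph{sweep} consists of the evaluations $Ae_1,\dots,Ae_d$, where each result is discarded before the next is requested. We work in exact arithmetic, cf.~Rem.~\ref{rem:precision}. \emph{Storage} is the largest number of scalars held at one time, including all tables and workspace. Logarithms are natural. The symbol $\tO$ hides a fixed power of the logarithm of the dimensions, and of $\kappa/\varepsilon$ where an accuracy $\varepsilon$ occurs.

\subsection{Partitions}

A \emph{partition} is a finitely supported sequence $\mu=(\mu_1,\mu_2,\dots)$ of nonnegative integers. Its \emph{weight} is $|\mu|\coloneqq\sum_n n\mu_n$. For variables $a=(a_1,a_2,\dots)$ we put
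\[
 a^\mu\coloneqq\prod_n a_n^{\mu_n},\qquad
 \omega_\mu\coloneqq\prod_n\frac{n^{\mu_n}}{\mu_n!},
 \qquad\text{so that}\qquad
 \exp\Bigl(\sum_n na_n\Bigr)=\sum_\mu\omega_\mu a^\mu .
\]
The monomial $a^\mu$ is also said to have weight $|\mu|$. Let $p(j)$ be the number of partitions of weight $j$, and let $c\coloneqq\pi\sqrt{2/3}$. Hardy and Ramanujan \cite{HR} proved $p(j)\sim e^{c\sqrt j}/(4\sqrt3\,j)$. Hence there is a constant $C_0$ with
\begin{equation}\label{eq:HR}
 \frac{e^{c\sqrt j}}{C_0(j+1)}\leq p(j)\leq C_0\,e^{c\sqrt j},\qquad j\geq0 .
\end{equation}

\subsection{Properties of a M\"obius Transformation}

For $i\geq1$ define $g_{in}$ and $\tilde g_{in}$ by
\begin{equation}\label{eq:g}
 \Bigl(\frac{z-w}{1-w}\Bigr)^{i}=\sum_{n\geq0}g_{in}(z)\,w^n,\qquad
 \tilde g_{in}(z)\coloneqq z^ig_{in}(1/z).
\end{equation}
Both are integer polynomials of degree at most $i$. The absolute values of their coefficients sum to at most $(2n+2)^i$. Setting $z=1$ shows that $g_{in}(1)=\tilde g_{in}(1)=0$ for $n\geq1$. The next lemma is a form of the classical orthogonality of the Meixner polynomials.

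\begin{lemma}\label{lem:orth}
For $i,j\geq1$ we have $\sum_{n\geq1}nz^ng_{in}(z)g_{jn}(z)=\delta_{ij}\,iz^i$ as formal power series in $z$.
\end{lemma}
\begin{proof}
Let $z=r^2$ with $0<r<1$. The map $\psi(\zeta)=(r-\zeta)/(1-r\zeta)$ is a conformal automorphism of the unit disk. Substituting $w=r\zeta$ in \eqref{eq:g} gives $\sum_ng_{in}(z)r^n\zeta^n=r^i\psi(\zeta)^i$. The Dirichlet form
\[
 \frac1\pi\int_{|\zeta|<1}u'(\zeta)\overline{v'(\zeta)}\,\mathrm d^2\zeta=\sum_{n\geq1}n\,u_n\overline{v_n},
 \qquad u=\sum_nu_n\zeta^n,\quad v=\sum_nv_n\zeta^n,
\]
is unchanged when $u$ and $v$ are composed with $\psi$, by a change of variables. Applied to $u=r^i\zeta^i$ and $v=r^j\zeta^j$, this gives the claim for $z\in(0,1)$. By the coefficient bound, the series converges uniformly for complex $|z|\leq\frac12$. Hence the Taylor coefficients of both sides agree.
\end{proof}

\section{General Construction}\label{sec:construction}

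A splitting \eqref{eq:split} leads directly to Alg.~\ref{alg:emulator}. The algorithm is deterministic, and its evaluation points $Q_iy$ do not depend on $A$.

\begin{algorithm}[htb]
\caption{Adjoint Emulator}\label{alg:emulator}
\begin{algorithmic}
\State \textbf{Given} forward access to $A\in\R^{m\times d}$ and an $(S,t)$-splitting whose entries are generated on demand.
\State \textbf{Sweep} once and accumulate $\sigma_s=\sum_{k=1}^d\scp{L_se_k}{Ae_k}$ for $s=1,\dots,S$.
\For{every requested $y\in\R^m$}
\State \textbf{Evaluate} $A(Q_iy)$ for $i=1,\dots,t$, one at a time.
\State \textbf{Return} the accumulated sum $\sum_s\sigma_sW_sy+\sum_iP_iA(Q_iy)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $N=\max\{m,d\}$ and $\gamma\in[0,1]$. There is a splitting for which Alg.~\ref{alg:emulator}, after its single sweep, returns $A^{\tT}y$ exactly for every $A\in\R^{m\times d}$ and every $y\in\R^m$, using
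\[
 \tO(N^{\gamma})\ \text{evaluations per product}
 \qquad\text{and}\qquad
 \tO\bigl(N^{\sqrt{4-\gamma^2}}\bigr)\ \text{storage}.
\]
The storage bound includes the sweep, the number of arithmetic operations is polynomial in $N$, and the hidden constants do not depend on $\gamma$.
\end{theorem}

Consequently, any method that uses $q$ products with $A$ and $A^{\tT}$ can be run, with identical iterates, on $d+\tO(qN^\gamma)$ forward evaluations. Since $\sqrt{4-\gamma^2}\leq2-\gamma^2/4$, taking $\gamma^2$ to be a large multiple of $\log\log N/\log N$ gives storage $o(N^2)$ with only $\exp(\cO(\sqrt{\log N\log\log N}))$ evaluations per product.

\subsection{Existence of the Splitting}

Thm.~\ref{thm:main} rests on the following statement for arbitrary shapes.

\begin{theorem}\label{thm:split}
Let $m,d\geq2$ and let $S_0,t_0\geq1$ satisfy
\begin{equation}\label{eq:law}
 \log^2S_0+\log^2t_0\geq2\log^2m+2\log^2d .
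\end{equation}
Then there is an $(S,t)$-splitting of size $m\times d$ with $S=\cO(S_0\log^8(md))$ and $t=\cO(t_0\log^8(md))$.
\end{theorem}

For the proof we write the identity on $\R^{m\times d}$ as the sum of the coefficients of a polynomial in $z$. The low coefficients will give the stored part of \eqref{eq:split}, and the high coefficients the evaluated part.

Fix integers $E_1,E_2\geq1$ and put $D\coloneqq2E_1+2E_2$. We use row variables $a_i,a_i'$ for $1\leq i\leq E_1$ and column variables $b_n,b_n'$ for $1\leq n\leq E_2$. Variables with a larger index are read as zero. Define the quadratic form
\begin{equation}\label{eq:Theta}
\begin{split}
 \Theta\coloneqq{}&\sum_{i\geq1}iz^i\,(a_ia_i'+b_ib_i')\\
 &+\sum_{i,n\geq1}n\Bigl[z^ng_{in}(z)\,(a_ib_n'+a_i'b_n)+\tilde g_{in}(z)\,(a_ib_n+a_i'b_n')\Bigr].
\end{split}
\end{equation}
Let $\Pi$ be the part of the formal series $e^\Theta$ that has weight $E_1$ in each of $a,a'$ and weight $E_2$ in each of $b,b'$. Only finitely many powers of $\Theta$ contribute, so that
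\[
 \Pi=\sum_{j\geq0}\Pi_j(a,a',b,b')\,z^j
\]
is a polynomial. Moreover, let
\[
 \vartheta(a,b)\coloneqq\sum_{i,n\geq1}n\,\tilde g_{in}(z)\,a_ib_n,\qquad
 \varphi_n(a,b)\coloneqq b_n+\sum_{i\geq1}g_{in}(z)\,a_i .
\]
For a partition $\mu$ and $r\geq0$, let $F_{\mu,r}(a,b)$ be the coefficient of $z^r$ in the part of
\begin{equation}\label{eq:F}
 e^{\vartheta(a,b)}\prod_{n\geq1}\varphi_n(a,b)^{\mu_n}
\end{equation}
that has weight $E_1$ in $a$ and weight $E_2$ in $b$.

\begin{lemma}\label{lem:Pi}
The polynomial $\Pi$ has the following properties.
\begin{enumerate}
\item[i)] $\displaystyle\sum_j\Pi_j=\sum_{|\alpha|=E_1}\ \sum_{|\beta|=E_2}\omega_\alpha\omega_\beta\,a^\alpha(a')^\alpha\,b^\beta(b')^\beta$.
\item[ii)] $\Pi_j=0$ for $j>D$, and $\Pi_{D-j}(a,a',b,b')=\Pi_j(a',a,b,b')$ for $0\leq j\leq D$.
\item[iii)] $\displaystyle\Pi_j(a,a',b,b')=\sum_{|\mu|+r+r'=j}\omega_\mu\,F_{\mu,r}(a',b')\,F_{\mu,r'}(a,b)$.
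\end{enumerate}
\end{lemma}
\begin{proof}
For part i). At $z=1$ the second line of \eqref{eq:Theta} vanishes. Thus $e^\Theta=\exp(\sum_iia_ia_i')\exp(\sum_iib_ib_i')$, and we expand both factors.

For part ii). Replace $z$ by $1/z$, and then multiply every variable with index $i$ by $z^i$. The first line of \eqref{eq:Theta} is unchanged. In the second line, $z^ng_{in}(z)$ becomes $z^{-n}g_{in}(1/z)z^{i+n}=\tilde g_{in}(z)$, and $\tilde g_{in}(z)$ becomes $z^{-i}g_{in}(z)z^{i+n}=z^ng_{in}(z)$. The result is $\Theta$ with $a$ and $a'$ exchanged. All monomials of $\Pi$ have total weight $D$, so
\[
 z^D\,\Pi(a,a',b,b';1/z)=\Pi(a',a,b,b';z).
\]
The right-hand side is a polynomial in $z$, and comparing coefficients gives the claim.

For part iii). As formal power series in $z$, we have
\begin{equation}\label{eq:factor}
 \Theta=\vartheta(a,b)+\vartheta(a',b')+\sum_{n\geq1}nz^n\,\varphi_n(a,b)\,\varphi_n(a',b').
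\end{equation}
Indeed, all terms that contain a column variable agree with \eqref{eq:Theta} by definition. The coefficient of $a_ia_j'$ on the right is $\sum_nnz^ng_{in}g_{jn}=\delta_{ij}iz^i$ by Lem.~\ref{lem:orth}. Exponentiating \eqref{eq:factor} gives
\[
 e^\Theta=\sum_\mu\omega_\mu z^{|\mu|}
 \Bigl(e^{\vartheta(a',b')}\prod_n\varphi_n(a',b')^{\mu_n}\Bigr)
 \Bigl(e^{\vartheta(a,b)}\prod_n\varphi_n(a,b)^{\mu_n}\Bigr).
\]
Neither bracket contains a negative power of $z$. Extracting the prescribed weights and the coefficient of $z^j$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:split}]
Let $E_1$ and $E_2$ be minimal with $p(E_1)\geq m$ and $p(E_2)\geq d$. Index the rows by the lexicographically first $m$ partitions of weight $E_1$, and the columns by the first $d$ partitions of weight $E_2$.

Firstly, we construct a splitting for any integers $J,J'\geq0$ with $J+J'=D-1$. Put
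\[
 \mathcal I_J\coloneqq\{(\mu,r):|\mu|+r\leq J\},\qquad
 G^J_{\mu,r}\coloneqq\omega_\mu\sum_{r'=0}^{J-|\mu|-r}F_{\mu,r'} .
\]
By Lem.~\ref{lem:Pi}~ii) and iii),
\begin{align*}
 \sum_j\Pi_j(a,a',b,b')
 &=\sum_{j\leq J}\Pi_j(a,a',b,b')+\sum_{j\leq J'}\Pi_j(a',a,b,b')\\
 &=\sum_{s\in\mathcal I_J}F_s(a',b')\,G^J_s(a,b)+\sum_{i\in\mathcal I_{J'}}F_i(a,b')\,G^{J'}_i(a',b).
\end{align*}
Write $F[\alpha,\beta]$ for the coefficient of $a^\alpha b^\beta$ in $F(a,b)$. Comparing the coefficients of $a^\alpha(a')^{\alpha'}b^\beta(b')^{\beta'}$ and using Lem.~\ref{lem:Pi}~i) yields
\begin{equation}\label{eq:delta}
 \omega_\alpha\omega_\beta\,\delta_{\alpha\alpha'}\delta_{\beta\beta'}
 =\sum_{s\in\mathcal I_J}F_s[\alpha',\beta']\,G^J_s[\alpha,\beta]
 +\sum_{i\in\mathcal I_{J'}}F_i[\alpha,\beta']\,G^{J'}_i[\alpha',\beta].
\end{equation}
Define
\begin{equation}\label{eq:entries}
\begin{aligned}
 (L_s)_{\alpha\beta}&\coloneqq F_s[\alpha,\beta], &\qquad
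 (W_s)_{\beta\alpha}&\coloneqq G^J_s[\alpha,\beta]/(\omega_\alpha\omega_\beta),\\
 (Q_i)_{\beta\alpha}&\coloneqq F_i[\alpha,\beta]/\omega_\alpha, &
 (P_i)_{\beta\alpha}&\coloneqq G^{J'}_i[\alpha,\beta]/\omega_\beta .
\end{aligned}
\end{equation}
Multiply \eqref{eq:delta} by $A_{\alpha'\beta'}/(\omega_\alpha\omega_\beta)$ and sum over all rows $\alpha'$ and columns $\beta'$. This gives
\[
 A_{\alpha\beta}=\sum_{s\in\mathcal I_J}\scp{L_s}{A}(W_s)_{\beta\alpha}+\sum_{i\in\mathcal I_{J'}}(P_iAQ_i)_{\beta\alpha},
\]
which is \eqref{eq:split} with $S=|\mathcal I_J|$ and $t=|\mathcal I_{J'}|$.

Secondly, we choose $J$ and count. The minimality of $E_1,E_2$ and \eqref{eq:HR} give $D=\cO(\log^2(md))$ and
\begin{equation}\label{eq:E}
 c\sqrt{E_1}\leq\log m+\varrho,\qquad c\sqrt{E_2}\leq\log d+\varrho,
 \qquad 0\leq\varrho=2\log\log(md)+\cO(1).
\end{equation}
With $R\coloneqq(2\log^2m+2\log^2d)^{1/2}$, the triangle inequality in $\R^2$ implies $c\sqrt D\leq R+2\varrho$. By \eqref{eq:law} there is $\theta\in[0,\frac\pi2]$ with $R\cos\theta\leq\log S_0$ and $R\sin\theta\leq\log t_0$. Take $J=\min\{\lfloor D\cos^2\theta\rfloor,D-1\}$. Then $J'\leq D\sin^2\theta$, and therefore
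\[
 c\sqrt J\leq\log S_0+2\varrho,\qquad c\sqrt{J'}\leq\log t_0+2\varrho .
\]
Finally, $|\mathcal I_J|=\sum_{j\leq J}(J-j+1)p(j)\leq C_0D^2e^{c\sqrt J}$, and likewise for $J'$. Since $D^2e^{2\varrho}=\cO(\log^8(md))$, the claim follows.
\end{proof}

Storing the matrices \eqref{eq:entries} would cost more than storing $A$. The next proposition shows that this is unnecessary.

\begin{proposition}\label{prop:entries}
Every entry in \eqref{eq:entries} is a rational number with $\log^{\cO(1)}(md)$ bits. It can be computed from its indices with $\tO(md)$ operations and $\log^{\cO(1)}(md)$ storage.
\end{proposition}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
The numbers $S_0=N^{\sqrt{4-\gamma^2}}$ and $t_0=N^\gamma$ satisfy \eqref{eq:law}. With the splitting of Thm.~\ref{thm:split}, the output of Alg.~\ref{alg:emulator} is $A^{\tT}y$ by \eqref{eq:split}. The algorithm holds the $S$ numbers $\sigma_s$, a constant number of vectors of length at most $N$, and the workspace from Prop.~\ref{prop:entries}.
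\end{proof}

\begin{remark}[Finite Precision]\label{rem:precision}
The saving does not come from packing information into the digits of real numbers. Alg.~\ref{alg:emulator} only forms linear combinations, with coefficients bounded by $\exp(\log^{\cO(1)}N)$. For $\norm A,\norm y\leq1$, errors in the evaluations and in the accumulated sums are amplified by at most a factor of this form. Evaluations and arithmetic with $\log^{\cO(1)}N+\log_2(1/\tau)$ bits therefore give $A^{\tT}y$ up to an error $\tau$.
\end{remark}

\subsection{Optimal Computation of the Generalized Operator Norm}\label{sec:norm}

With emulators for $A$ and $B$ we can apply $H_\lambda\coloneqq A^{\tT}A-\lambda B^{\tT}B$ exactly. Since $\scp{v}{H_\lambda v}>0$ if and only if $f(v)>\lambda$, a bisection over $\lambda$ finds $\lambda_1$ without solving linear systems, see Alg.~\ref{alg:norm}.

\begin{algorithm}[htb]
\caption{Adjoint-Free Lanczos Bisection}\label{alg:norm}
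\begin{algorithmic}
\State \textbf{Given} $A$, $B$, $\kappa$, $\varepsilon\in(0,1)$ and $\gamma\in[0,1]$.
\State \textbf{Set} $\eta=\varepsilon/2$, $K=\lceil\log(d\kappa^2)/\log(1+\eta)\rceil$, $k=\min\{d,\lceil2\kappa\eta^{-1/2}\log(2dK)\rceil\}$.
\State \textbf{Sweep} once to set up both emulators and to find $v\in\{e_1,\dots,e_d\}$ with the largest value $f_0=f(v)$. \textbf{Return} $v$ if $f_0=0$.
\State \textbf{Initialize} $i_-=0$ and $i_+=K$.
\While{$i_+-i_->1$}
\State \textbf{Set} $i=\lfloor(i_-+i_+)/2\rfloor$ and $\lambda=f_0(1+\eta)^i$.
\State \textbf{Run} $k$ Lanczos steps on $H_\lambda$ from a fresh $x\sim\mathcal U(\mathbb S^{d-1})$.
\State \textbf{Update} $i_-=i$ and $v=$ leading Ritz vector if its Ritz value is positive.
\State \textbf{Update} $i_+=i$ otherwise.
\EndWhile
\State \textbf{Return} $v$ and $f(v)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:norm}
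Let $m,\ell=\cO(d)$. With probability at least $1-d^{-1/2}$, Alg.~\ref{alg:norm} returns $v$ with $f(v)\geq(1-\varepsilon)\norm{A/B}^2$. It uses storage $\tO(d^{\sqrt{4-\gamma^2}})$ and
\[
 d+\tO\bigl(d^\gamma\min\{d,\kappa/\sqrt\varepsilon\}\bigr)
\]
evaluations of each operator.
\end{theorem}

For the proof we rely on the following bound.

\begin{proposition}[{\cite[Thm.~4.2]{KW}}]\label{prop:KW}
Let $H\in\R^{d\times d}$ be symmetric positive definite, $x\sim\mathcal U(\mathbb S^{d-1})$ and $\tau\in(0,1)$. The probability that the largest Ritz value of $H$ on $\operatorname{span}\{x,Hx,\dots,H^{k-1}x\}$ is below $(1-\tau)\lambda_{\max}(H)$ is at most $1.648\sqrt d\,e^{-\sqrt\tau(2k-1)}$. It is zero for $k\geq d$.
\end{proposition}

\begin{proof}[Proof of Thm.~\ref{thm:norm}]
If $f_0=0$, then $A=0$. Otherwise, we show that the loop preserves
\begin{equation}\label{eq:invariant}
 f(v)\geq f_0(1+\eta)^{i_-}\qquad\text{and}\qquad\lambda_1\leq f_0(1+\eta)^{i_++1}.
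\end{equation}
Initially this holds because $\norm A^2\leq\norm A_F^2\leq f_0\norm B_F^2\leq f_0d\norm B^2$, so that $\lambda_1\leq d\kappa^2f_0$. A positive Ritz value certifies $f(v)>\lambda$. Hence \eqref{eq:invariant} can fail only if $\lambda_1>(1+\eta)\lambda$ and the Ritz value is not positive.

Suppose $\lambda_1>(1+\eta)\lambda$. Testing with a unit maximizer of $f$ shows $\chi\coloneqq\lambda_{\max}(H_\lambda)\geq\eta\lambda\norm B^2/\kappa^2$. The matrix $H_\lambda+2\lambda\norm B^2I_d$ is positive definite and has the same Krylov spaces as $H_\lambda$. Its largest eigenvalue is at most $3\kappa^2\chi/\eta$. Apply Prop.~\ref{prop:KW} to it with $\tau=\eta/(4\kappa^2)$. Except with probability $1.648\sqrt d/(2dK)\leq1/(K\sqrt d)$, the largest Ritz value of $H_\lambda$ is at least $\chi-3\tau\kappa^2\chi/\eta=\chi/4>0$.

There are at most $\lceil\log_2K\rceil\leq K$ iterations. Thus, with the stated probability, \eqref{eq:invariant} holds at the end, where it gives $f(v)\geq(1+\eta)^{-2}\lambda_1\geq(1-\varepsilon)\lambda_1$.

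The Lanczos recurrence holds a constant number of vectors and a tridiagonal matrix of order at most $d$. The Ritz vector is assembled in a second run from the same $x$. Altogether $\cO(k\log K)$ products with the matrices $H_\lambda$ are needed, and Thm.~\ref{thm:main} gives the costs.
\end{proof}

\begin{corollary}\label{cor:optimal}
Let $m,\ell=\cO(d)$ and $\kappa/\sqrt\varepsilon=\cO(d^\nu)$ for a fixed $\nu\in[0,1)$. Then $(1+o(1))d$ evaluations of each operator and storage $\tO\bigl(d^{\sqrt{4-(1-\nu)^2}}\bigr)$ suffice in Thm.~\ref{thm:norm}.
\end{corollary}
\begin{proof}
Take $\gamma=1-\nu-C\log\log d/\log d$ with a large constant $C$, and use that $\gamma\mapsto\sqrt{4-\gamma^2}$ is $1$-Lipschitz on $[0,1]$.
\end{proof}

With recomputed columns in place of the emulator, the same iteration would take $\tO(d^{1+\nu})$ evaluations. For $\varepsilon\to0$, the count in Cor.~\ref{cor:optimal} cannot be improved, even with unlimited storage and $B=I_d$. The deterministic case is covered by \cite[Prop.~4.5]{HHT}, and the next statement includes randomized methods.

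\begin{proposition}\label{prop:lower}
For every $\rho\in(0,1)$ there is $\varepsilon_0>0$ such that the following holds for all large $d$. No randomized algorithm with at most $\rho d$ adaptive evaluations returns, for every $A\in\R^{d\times d}$, a number in $[(1-\varepsilon_0)\norm A^2,\norm A^2]$ with probability at least $\frac23$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\subsection{Linear Storage for Tall Operators}\label{sec:tall}

In snapshot problems such as the beamforming example of \cite{Bresch}, the operators have more than $d^2$ rows. Then $A^{\tT}A$ takes less room than one image $Ax$, while $A$ takes $d$ times as much. With room for a constant number of images, the usual way to form $A^{\tT}A$ brings every pair of columns into storage together and needs of order $d^2$ evaluations. A rectangular splitting avoids this.

\begin{theorem}\label{thm:tall}
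For every $A\in\R^{m\times d}$, the matrix $A^{\tT}A$ can be computed exactly and deterministically with $\tO(d^{\sqrt3})$ evaluations and storage $\cO(m+d^2)$. In particular, if $m+\ell\geq d^2$, then $\norm{A/B}$ and all maximizers are determined by $\tO(d^{\sqrt3})$ evaluations with storage $\cO(m+\ell)$, whatever the conditioning and the spectral gap.
\end{theorem}
\begin{proof}
Let $n=d^2$ and $h=\lfloor d^{\sqrt3-1}\rfloor$. Since
\[
 (2\sqrt3-1)^2+(\sqrt3)^2=2\cdot2^2+2(\sqrt3-1)^2,
\]
Thm.~\ref{thm:split} gives a splitting of size $n\times h$ with $S=\tO(d^{2\sqrt3-1})$ and $t=\tO(d^{\sqrt3})$. We may assume that $d$ is large, so that $h\geq2$ and $t\leq n$.

Pad $A$ with zeros to size $m'\times d'$, where $m'\leq m+n$ is a multiple of $n$ and $d'\leq2d$ is a multiple of $h$. Cut it into block rows $A_r\in\R^{n\times d'}$, and cut these into blocks $A_{rk}\in\R^{n\times h}$. The $k$-th block row of $A^{\tT}A$ is $\sum_rA_{rk}^{\tT}A_r$. By \eqref{eq:split} and $I_h=\sum_je_je_j^{\tT}$, its $l$-th column equals
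\begin{equation}\label{eq:gram}
 \sum_{r,s}\scp{L_s}{A_{rk}}\,W_sA_re_l
 \;+\;\sum_{j=1}^h\sum_{r,i}\bigl(e_j^{\tT}Q_iA_re_l\bigr)\,P_iA_{rk}e_j .
\end{equation}
We accumulate both sums in a $d'\times d'$ array and generate all coefficients by Prop.~\ref{prop:entries}.

For the first sum, fix $k$ and a batch of at most $n$ indices $s$. The numbers $\scp{L_s}{A_{rk}}$, for all $r$ and all $s$ in the batch, occupy at most $m'$ places. They are accumulated from the $h$ columns of the $k$-th block column. One sweep then adds their contribution for all $l$. The number of evaluations is
\[
 \frac{d'}h\Bigl\lceil\frac Sn\Bigr\rceil(h+d')=\tO\bigl(d^{2-\sqrt3}\cdot d^{2\sqrt3-3}\cdot d\bigr)=\tO(d^{\sqrt3}).
\]

For the second sum, fix $j$. The single evaluation $Ae_l$ gives the $tm'/n$ numbers $e_j^{\tT}Q_iA_re_l$ for all $r$ and $i$. Hence $m'$ places hold these numbers for a batch of $q=\lfloor n/t\rfloor$ indices $l$. For each batch and each $k$, one evaluation gives the vectors $A_{rk}e_j$ for all $r$, and we add the corresponding terms. The number of evaluations is
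\[
 h\Bigl(d'+\Bigl\lceil\frac{d'}q\Bigr\rceil\frac{d'}h\Bigr)=\cO(hd+t)=\tO(d^{\sqrt3}).
\]
The last assertion follows by treating $B$ in the same way, since the pair $(A^{\tT}A,B^{\tT}B)$ determines $f$.
\end{proof}

\section{Computational Complexity}\label{sec:complexity}

So far we have counted evaluations and storage. We now consider the remaining arithmetic and then the limits of any emulator.

\subsection{Subquadratic Arithmetic}

\begin{theorem}\label{thm:time}
For every $\gamma\in(0,1)$ there is $\delta>0$ with the following property. After one sweep over $A\in\R^{m\times d}$, each product $A^{\tT}y$ can be computed exactly with $\cO(N^\gamma)$ evaluations and $\cO(N^{2-\delta})$ further arithmetic operations, where $N=\max\{m,d\}$. The storage is $\cO(N^{2-\delta})$ throughout.
\end{theorem}

Thus, if a black box applies $A$ in time $\cO(N^{2-\eta})$ for some $\eta>0$, any $\gamma<\eta$ gives an adjoint that is polynomially faster than multiplication with the stored matrix. The proof uses a theorem of Coppersmith \cite{Cop}: an $M\times M$ matrix and an $M\times\lfloor M^{0.17}\rfloor$ matrix can be multiplied with $M^{2+o(1)}$ operations.

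\begin{proof}
Fix an integer $k\geq7$ with $\gamma+1/k<1$. After padding with zeros, which changes $N$ by a constant factor, $A$ is square of order $N=h^k$. Thm.~\ref{thm:split} with $t_0=h^{\gamma/2}$ gives a splitting of size $h\times h$ with $t=\cO(h^\gamma)$ and $S=\cO(h^{2-\delta_0})$ for some $\delta_0>0$. Its $\cO(h^4)$ entries are tabulated. Write it as $\mathcal T=\Lambda+\Phi$, where $\mathcal T(X)=X^{\tT}$ and $\Phi(X)=\sum_iP_iXQ_i$. Transposition on $\R^{N\times N}=(\R^{h\times h})^{\otimes k}$ is
\[
 \mathcal T^{\otimes k}=\Phi^{\otimes k}+\sum_{l=1}^k\Phi^{\otimes(l-1)}\otimes\Lambda\otimes\mathcal T^{\otimes(k-l)} .
\]
The matrix $\Phi^{\otimes k}(A)$ is a sum of $t^k=\cO(N^\gamma)$ terms $(P_{i_1}\otimes\dots\otimes P_{i_k})A(Q_{i_1}\otimes\dots\otimes Q_{i_k})$. Each is applied to $y$ with one evaluation and $\cO(Nh)$ operations, which gives $\cO(N^{1+\gamma+1/k})$ operations in total.

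Up to the order of the factors, the $l$-th remaining term maps $A$ to $\sum_sW_s\otimes C_{ls}$, with square matrices $C_{ls}$ of order $M=N/h$. Their entries are linear in $A$, with coefficients computable from the tables. They are therefore accumulated during the sweep, and they occupy $kSM^2=\cO(N^{2-\delta_0/k})$ places. Applying $W_s\otimes C_{ls}$ to $y$ amounts to forming $C_{ls}YW_s^{\tT}$, where $Y\in\R^{M\times h}$ is the reshaped vector. Since $h\leq M^{1/6}$, this takes $M^{2+o(1)}$ operations and no more workspace. Summing over $l$ and $s$ gives $N^{2-\delta_0/k+o(1)}$. Any positive $\delta<\min\{\delta_0/k,\,1-\gamma-1/k\}$ is admissible.
\end{proof}

\subsection{Limits of Emulation}

Alg.~\ref{alg:emulator} is linear and non-adaptive. To see that little is lost by this, we define a \emph{smooth $(S,t)$-emulator}. It consists of $C^2$ maps $\sigma,\xi_1,\dots,\xi_t,\Psi$, with $\sigma$ taking values in $\R^S$, such that
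\begin{equation}\label{eq:smooth}
 x_i=\xi_i\bigl(\sigma(A),y,Ax_1,\dots,Ax_{i-1}\bigr),\qquad
 A^{\tT}y=\Psi\bigl(\sigma(A),y,Ax_1,\dots,Ax_t\bigr)
\end{equation}
for all $(A,y)$ in some nonempty open subset of $\R^{m\times d}\times\R^m$. This covers every emulator built from a bounded number of arithmetic operations and comparisons, because all its branches are constant on some open set.

\begin{theorem}\label{thm:converse}
Suppose that a smooth $(S,t)$-emulator exists, where $1\leq t\leq d/2\leq m$. Then
\begin{enumerate}
\item[i)] $S\,t\geq d^2/8$,
\item[ii)] there is an $(S,t)$-splitting of size $m\times(d-t)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $(A_0,y_0)$ in the open set and let $\mathcal K$ be the kernel of the derivative $\sigma'(A_0)$. It has codimension at most $S$. Differentiate \eqref{eq:smooth} with respect to $A$ at $A_0$ in a direction $H\in\mathcal K$. The derivative of $Ax_i$ is $Hx_i+A_0\dot x_i$, and $\dot x_i$ depends linearly on the derivatives of $Ax_1,\dots,Ax_{i-1}$. By induction,
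\begin{equation}\label{eq:lin}
 H^{\tT}y=\sum_{i=1}^tP_i(y)\,H\,x_i(y)\qquad\text{for all }H\in\mathcal K\text{ and all }y\text{ near }y_0 .
\end{equation}
Here $x_i(y)$ are the evaluation points at $(A_0,y)$. Both $x_i(y)$ and $P_i(y)\in\R^{d\times m}$ are $C^1$ in $y$ and independent of $H$.

For part i). We adapt a counting argument known from succinct data structures, cf.~\cite{CKL}. Take $q=\lfloor d/(2t)\rfloor\leq m$ linearly independent vectors $y_1,\dots,y_q$ near $y_0$. Let $\mathcal H$ consist of the matrices whose range lies in their span and which vanish on all $x_i(y_j)$. If $H\in\mathcal H\cap\mathcal K$, then \eqref{eq:lin} gives $H^{\tT}y_j=0$ for all $j$, and hence $H=0$. Therefore $S\geq\dim\mathcal H\geq q(d-qt)\geq\frac d{4t}\cdot\frac d2$.

For part ii). Let $U\in\R^{d\times(d-t)}$ have orthonormal columns that are orthogonal to all $x_i(y_0)$. Let $H=XU^{\tT}\in\mathcal K$ and differentiate \eqref{eq:lin} with respect to $y$ at $y_0$. The terms containing a derivative of $P_i$ vanish, because $Hx_i(y_0)=0$. Multiplying by $U^{\tT}$ from the left gives
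\[
 X^{\tT}=\sum_{i=1}^t\bigl(U^{\tT}P_i(y_0)\bigr)\,X\,\bigl(U^{\tT}x_i'(y_0)\bigr).
\]
The difference of the two sides is a linear map of $X\in\R^{m\times(d-t)}$ that vanishes on a subspace of codimension at most $S$. It thus has rank at most $S$, which is \eqref{eq:split}.
\end{proof}

\begin{remark}[The Remaining Gap]\label{rem:gap}
Let $m=d$ and $\gamma<1$. By Thm.~\ref{thm:main} and Thm.~\ref{thm:converse}~i), the best storage exponent for $\tO(d^\gamma)$ evaluations lies between $2-\gamma$ and $\sqrt{4-\gamma^2}$. In particular, linear storage does force of order $d$ evaluations per product. Moreover, inserting $A=yx^{\tT}$ into \eqref{eq:split} gives
\[
 \norm x^2\norm y^2=\sum_s(y^{\tT}L_sx)(x^{\tT}W_sy)+\sum_i(x^{\tT}P_iy)(x^{\tT}Q_iy),
\]
a sum of $2(S+t)$ squares over $\mathbb C$. By Thm.~\ref{thm:converse}~ii), an emulator with $t\leq d/2$ and a storage exponent below $\sqrt2$ would therefore improve the bound of \cite{RingCSP} for Hurwitz's problem.
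\end{remark}

\section{Conclusions}

We showed that the adjoint of an arbitrary black-box operator can be applied exactly with polynomially fewer than $d$ forward evaluations and polynomially less than $d^2$ storage. For the generalized operator norm with $\kappa/\sqrt\varepsilon=\cO(d^\nu)$, $\nu<1$, the whole computation then costs asymptotically one sweep, which is optimal as $\varepsilon\to0$. For tall operators, the same identity gives the exact norm with linear storage and $\tO(d^{\sqrt3})$ evaluations.

Three questions remain open. We do not know whether the exponent $\sqrt{4-\gamma^2}$ is optimal. For square operators with linear storage, Thm.~\ref{thm:converse} rules out fast emulation but not a faster algorithm for the norm itself. Finally, practical use would require splittings with small coefficients in moderate dimensions.

\begin{thebibliography}{99}
\small
\bibitem{AW} J.~Alman and R.~Williams. Probabilistic rank and matrix rigidity. \emph{Proc. STOC}, 2017.
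\bibitem{BS} J.~Baik and J.~W.~Silverstein. Eigenvalues of large sample covariance matrices of spiked population models. \emph{J. Multivariate Anal.} 97 (2006), 1382--1408.
\bibitem{BLS} A.~Bostan, G.~Lecerf, and \'E.~Schost. Tellegen's principle into practice. \emph{Proc. ISSAC}, 2003.
\bibitem{Bresch} J.~Bresch. Generalization of zeroth-order method for quotients of quadratic functions. arXiv:2604.26913, 2026.
\bibitem{BLSW} J.~Bresch, D.~A.~Lorenz, F.~Schneppe, and M.~Winkler. Matrix-free stochastic calculation of operator norms without using adjoints. arXiv:2410.08297, 2024.
\bibitem{BM} J.~Bresch and O.~Melnyk. Stochastic Rayleigh--Ritz ascent: global linear convergence under a spectral gap. arXiv:2610.42071, 2026.
\bibitem{BMSS} J.~Bresch, O.~Melnyk, M.~Schoen, and G.~Steidl. Stochastic zeroth-order method for computing generalized Rayleigh quotients. arXiv:2512.05520, 2025.
\bibitem{CKL} D.~Chakraborty, L.~Kamma, and K.~G.~Larsen. Tight cell probe bounds for succinct Boolean matrix-vector multiplication. \emph{Proc. STOC}, 2018.
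\bibitem{Cop} D.~Coppersmith. Rapid multiplication of rectangular matrices. \emph{SIAM J. Comput.} 11 (1982), 467--471.
\bibitem{DEM} M.~Derezi\'nski, E.~N.~Epperly, and R.~A.~Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{FLM} I.~Frenkel, J.~Lepowsky, and A.~Meurman. \emph{Vertex Operator Algebras and the Monster}. Academic Press, 1988.
\bibitem{HHT} D.~Halikias, M.~E.~Hochstenbach, and A.~Townsend. Transpose-free linear algebra. arXiv:2606.01335, 2026.
\bibitem{HR} G.~H.~Hardy and S.~Ramanujan. Asymptotic formulae in combinatory analysis. \emph{Proc. London Math. Soc.} 17 (1918), 75--115.
\bibitem{KW} J.~Kuczy\'nski and H.~Wo\'zniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. \emph{SIAM J. Matrix Anal. Appl.} 13 (1992), 1094--1122.
\bibitem{MN} M.~A.~Maddah-Ali and U.~Niesen. Fundamental limits of caching. \emph{IEEE Trans. Inform. Theory} 60 (2014), 2856--2867.
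\bibitem{OMH} A.~Onatski, M.~J.~Moreira, and M.~Hallin. Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41 (2013), 1204--1231.
\bibitem{RingCSP} \emph{A refutation of \#ETH via ring CSPs, and its algorithmic consequences}. arXiv:2612.34699, 2026.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Prop.~\ref{prop:entries}]
Each entry is a sum of at most $D$ numbers $F_{\mu,r}[\alpha,\beta]$ with $|\mu|+r<D$, multiplied or divided by at most three of the numbers $\omega_\mu,\omega_\alpha,\omega_\beta$. The latter have $\cO(D\log D)$ bits.

In \eqref{eq:F}, only the terms $\vartheta^j/j!$ with $j\leq D$ contribute, and there are at most $D$ factors $\varphi_n$, all with $n\leq D$. By the bound after \eqref{eq:g}, the coefficients of $\vartheta$ and $\varphi_n$ are integers whose absolute values sum to $\exp(\cO(D\log D))$. Hence $F_{\mu,r}[\alpha,\beta]$ is an integer multiple of $1/D!$ of size $\exp(\cO(D^2\log D))$. Since $D=\cO(\log^2(md))$, the first assertion follows.

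To evaluate $F_{\mu,r}$ at a numerical point $(a,b)$, substitute $a_iu^i$ and $b_nw^n$ into \eqref{eq:F} and read off the coefficient of $u^{E_1}w^{E_2}z^r$. With truncated power series in $u,w,z$, this takes $D^{\cO(1)}$ operations and storage.

Now take forward differences of order $\alpha_i$ in each $a_i$ and of order $\beta_n$ in each $b_n$. They annihilate every monomial that is not divisible by $a^\alpha b^\beta$. The only divisible monomial with weights $(E_1,E_2)$ is $a^\alpha b^\beta$ itself. The mixed difference of $F_{\mu,r}$ at the origin is therefore $F_{\mu,r}[\alpha,\beta]\prod_i\alpha_i!\prod_n\beta_n!$. It is a sum over the integer points between $0$ and $(\alpha,\beta)$. These points are pairs of partitions of weights at most $E_1$ and $E_2$, so there are $\tO(md)$ of them by \eqref{eq:HR} and \eqref{eq:E}. They can be generated one after another with storage $\cO(D)$, as can the partitions that index the rows, the columns and the sets $\mathcal I_J$.
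\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:lower}]
We use the fact that a weak spike in a covariance matrix cannot be detected reliably, cf.~\cite{OMH}. Let $m=\lfloor d/4\rfloor$, $w\sim\mathcal U(\mathbb S^{m-1})$ and $\theta\in[\frac12,1)$. Given $w$, let $A\in\R^{m\times d}$ have independent columns with law $\mathcal N(0,I_m+\theta ww^{\tT})$. Appending zero rows makes it square.

By \cite[Thm.~1.1]{BS}, if $m/d\to c_*\in(0,1)$, then $\norm A^2/d$ converges almost surely to $(1+\sqrt{c_*})^2$ for $\theta\leq\sqrt{c_*}$, and to $(1+\theta)(1+c_*/\theta)$ for $\theta>\sqrt{c_*}$. Here $c_*=\frac14$, so the limit is
\[
 \phi(\theta)\coloneqq(1+\theta)\Bigl(1+\frac1{4\theta}\Bigr),
\]
which is strictly increasing on $[\frac12,1)$.

By linearity we may assume that the algorithm evaluates $A$ at exactly $q=\lfloor\rho d\rfloor$ orthonormal vectors. Given $w$, the law of $A$ is invariant under rotations from the right. Hence, given $w$ and the random seed, the $q$ answers are independent with law $\mathcal N(0,I_m+\theta ww^{\tT})$, however the vectors are chosen. Let $Z_\theta$ be their joint density, averaged over $w$, relative to the standard Gaussian law. A Gaussian integral gives
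\[
 \mathbb E_0[Z_\theta Z_{\theta'}]=\mathbb E\bigl[(1-\theta\theta'\scp{w}{w'}^2)^{-q/2}\bigr],
\]
where $\mathbb E_0$ refers to the standard Gaussian law and $w'$ is an independent copy of $w$.

The variable $\sqrt m\scp w{w'}$ has density $c_m(1-s^2/m)^{(m-3)/2}$ on $|s|<\sqrt m$, where $c_m\to(2\pi)^{-1/2}$. Bernoulli's inequality gives $1-\theta\theta's^2/m\geq(1-s^2/m)^{\theta\theta'}$. Since $q/m\to4\rho$, the integrand is dominated for large $d$ by a fixed Gaussian function whenever $4\rho\theta\theta'<1$. In that case,
\[
 \mathbb E_0[Z_\theta Z_{\theta'}]\to(1-4\rho\theta\theta')^{-1/2}.
\]
Because $\rho<1$, this limit is continuous near $\theta=\theta'=\frac12$. We can thus fix $\theta>\frac12$ such that $\mathbb E_0[(Z_\theta-Z_{1/2})^2]\leq\frac14$ for all large $d$. The two laws of the answers then have total variation distance at most $\frac14$.

Choose $\varepsilon_0>0$ with $(1-\varepsilon_0)\phi(\theta)>\phi(\frac12)$. An algorithm as in the statement would identify the parameter with probability at least $\frac23-o(1)$ in both cases. This requires a total variation distance of at least $\frac13-o(1)$, a contradiction.
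\end{proof}

\end{document}
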